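# Inconsistent Bayes Estimates in the Semiparametric Neyman–Scott Model

Claude

*Autonomous unpublished manuscript*

**Summary:** We study $k$ samples of fixed size $r\ge2$ with unknown means and a common unknown error distribution. The means have a flat prior, and the error distribution has a Dirichlet prior with a normal base measure of unknown covariance. The true errors have a bounded density and finite second moments. The posterior is a mixture over plane forests. As $k\to\infty$ it concentrates on the minimizers of an explicit entropy functional, which does not depend on the mass of the Dirichlet prior. For pairs ($r=2$) the posterior is consistent if and only if the errors are normal, even if only the distribution of the observed differences is to be estimated. For every $r$, the Bayes estimate of the variance is inconsistent at univariate Gram–Charlier errors with small excess kurtosis $\kappa>0$. For pairs its asymptotic relative bias is $-\kappa^2/300$ to leading order.

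**AMS subject classifications.** Primary 62G20; Secondary 62F15, 60F10.

**Key words and phrases.** Multivariate linear model, incidental parameters, Dirichlet prior, inconsistency, random trees.

# 1 Introduction

Let $n=rk$ observations in $R^p$ be given by

$$(1.1)\quad X_{ij}=A_i+\varepsilon_{ij}\qquad(i=1,\dots,k;\ j=0,\dots,q;\ q=r-1),$$

with unknown $A_i$ and i.i.d. errors. For fixed $r$ and $k\to\infty$, this is the model in which Neyman and Scott (1948) found the normal maximum likelihood estimate of the variance to be inconsistent. The usual Bayesian remedy is to integrate the $A_i$ against a flat prior. With a normal likelihood, the resulting estimate is consistent for every error distribution of finite variance.

Bunke (2005) replaces the normal likelihood of the linear model by a Dirichlet prior (Ferguson (1973)) centred at a normal distribution. His posterior is a mixture over the patterns of ties among the errors that are compatible with the data. For continuous data the location model admits no tie, and he notes that the Bayes estimates are consistent there. The two-sample model admits one tie. With $k$ samples there may be $k-1$ ties, so it is natural to ask whether the remedy survives.

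It does not. We characterize the limit of the posterior (theorem 2.2) and show that for pairs it is wrong at every nonnormal distribution with bounded density and finite second moments (theorem 3.1). For every $r$ we calculate the asymptotic bias of the variance estimate in a univariate family near the normal distribution (theorem 4.1).

The inconsistent location estimates of Doss (1985) and Diaconis and Freedman (1986) arise with a single location parameter. Consistency at only one continuous distribution is known for Pitman–Yor priors (James (2008)) and for Dirichlet priors whose mass has a prior with exponential or heavier tails (Linero (2026)). Here the mass is fixed and may be arbitrarily small. Ghosh, Hjort, Messan and Ramamoorthi (2006) treat an inconsistent Dirichlet posterior under bivariate censoring. Finocchio and Schmidt-Hieber (2020) obtain inconsistent variance posteriors from proper priors on many normal means, in a model where the flat prior is consistent.

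The closest probabilistic work is that of Dembo, Mörters and Sheffield (2005) on large deviations for tree-indexed Markov chains. For $r=2$ our functional has the form of their rate function with geometric offspring, and our upper bound uses their change of measure. Their theorem assumes finitely many types and superexponential offspring tails, and it averages over the types. We need in addition a lower bound conditional on all observed contrasts, which is lemma 1. Proofs are in the appendix.

# 2 The Posterior Distribution and Its Limit

Write $N_\Psi=N(0,\Psi)$, with density $\varphi_\Psi$ when $\Psi$ is nonsingular. The error distribution is denoted by $H$ under the prior and by $F$ in truth. Throughout we assume that

- (i) given $\Psi$, the distribution $H$ is a Dirichlet process with parameter $aN_\Psi$, where $a>0$ is fixed;
- (ii) the prior of $\Psi$ is fixed, has full support in the positive definite matrices and satisfies $E\|\Psi\|^2<\infty$, where $\|\cdot\|$ is the operator norm;
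- (iii) $F$ has mean zero, a bounded density and finite second moments.

An inverse Wishart prior with enough degrees of freedom satisfies (ii). It gives Bunke's prior, with $\Psi=\Lambda^{-1}$ and $\Gamma_0=0$ in his notation.

For $u=(u_0,\dots,u_q)\in(R^p)^r$ put $\Delta u=(u_1-u_0,\dots,u_q-u_0)$. The flat prior on the $A_i$ amounts to conditioning on the contrasts $D=(D_1,\dots,D_k)$, where $D_i=\Delta(X_{i0},\dots,X_{iq})$. We take this as the definition of the posterior. Under $F$ the $D_i$ are i.i.d. with a bounded continuous density $h$, and $h(0)>0$. Writing $C_H$ for the covariance matrix of $H$, the Bayes estimates are

$$(2.1)\quad \tilde H=E(H\mid D),\qquad \tilde\Sigma=E(C_H\mid D).$$

A *tree* will have two kinds of vertices, *blocks* and *groups*. The root is a block. The children of a block form an ordered list of groups, which may be empty except at the root. The children of a group form an ordered list of exactly $q$ blocks. Let $|\tau|$ be the number of groups of the tree $\tau$. The number of trees with $l$ groups is the Fuss–Catalan number $t_l=(ql+1)^{-1}\binom{rl}{l}$.

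Define a distribution $Q$ as follows. Draw $\Psi$ from its prior. Independently draw a forest $(\tau_1,\dots,\tau_j)$ with $k$ groups in total, with probability

$$(2.2)\quad \frac1{z_k\,j!}\prod_{i=1}^j\frac a{r|\tau_i|},$$

where $z_k$ is the normalizing constant. Label the groups by $1,\dots,k$ at random and give the blocks i.i.d. values from $N_\Psi$. Group $i$ then has a vector $u^i$, consisting of the value of its parent followed by those of its children. The errors of sample $i$ are the entries of $u^i$ in an independent random order.

**Theorem 2.1** *For Lebesgue-almost all $D$, the posterior distribution of $\Psi$ and the errors is their conditional distribution given $D$ under $Q$.*

In particular, nothing below depends on a choice of version of the posterior.

For a distribution $\pi$ of $u$, let $c$ be the distribution of $u_0$, let $b$ be the average of the distributions of $u_1,\dots,u_q$, and put $m=(c+qb)/r$. Let $\mathcal A$ be the set of those $\pi$ under which the contrast of a randomly permuted $u$ has density $h$. With $K$ denoting relative entropy, define

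$$(2.3)\quad J(\pi,\Psi)=K(\pi\,\|\,m^{\otimes r})+q\,K(b\,\|\,N_\Psi).$$

Let $J_*$ be the infimum of $J$ over $\pi\in\mathcal A$ and positive semidefinite $\Psi$. Let $M$ be the set of minimizers, and $\mathcal M$ the set of the corresponding distributions $m$.

**Theorem 2.2** *Under (i)–(iii), $\mathcal M$ is nonempty and weakly compact. Almost surely as $k\to\infty$:*

*(a) the posterior probability that $H$ lies in any given weak neighbourhood of $\mathcal M$ tends to one;*

*(b) $\tilde H$ approaches the closed convex hull of $\mathcal M$, and $\tilde\Sigma$ approaches that of $\{C_m:m\in\mathcal M\}$.*

*If $F$ is normal, then $\mathcal M=\{F\}$, so the posterior and both Bayes estimates are consistent.*

Remark 1: The first term of (2.3) vanishes at $\pi=F^{\otimes r}$. The second is a penalty for nonnormality whose weight does not depend on $a$. It appears because continuous data force at least $qk+1$ distinct errors, each drawn from $N_\Psi$, whereas the prior expects only about $a\log k$ of them.

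# 3 The Model of Paired Observations

For $r=2$ the contrasts identify only the distribution $F*\check F$ of the difference of two errors, where $\check F$ is the reflection of $F$. Since $D_1,\dots,D_k$ are an i.i.d. sample from this distribution, one would expect the posterior to recover at least this much.

**Theorem 3.1** *Let $r=2$ and $p\ge1$, and assume (i)–(iii). If $F$ is not normal, there is a weak neighbourhood $U$ of $F*\check F$ such that*

$$(3.1)\quad \Pr(H*\check H\in U\mid D)\to0\quad\text{almost surely.}$$

*Hence the posterior of $H*\check H$ is weakly consistent if and only if $F$ is normal.*

Remark 2: The failure is therefore not caused by a lack of identifiability, and no recentring of $H$ removes it. We do not know whether the same characterization holds for $r\ge3$.

# 4 The Gram–Charlier Model

Let $p=1$ and let $r\ge2$ be arbitrary. Denote the Hermite polynomials by $He_l$, so that $He_4(y)=y^4-6y^2+3$. Let $F_{\sigma,\kappa}$ be the distribution of $\sigma Y$, where $Y$ has density

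$$(4.1)\quad \varphi_1(y)\,[1+\kappa He_4(y)/24],\qquad 0\le\kappa\le4 .$$

Its variance is $\sigma^2$ and its excess kurtosis is $\kappa$. Put

$$(4.2)\quad \omega_r=\frac{r^2-3r+3}{r^3+2(r^2-3r+3)} .$$

**Theorem 4.1** *Assume (i) and (ii). There are constants $\kappa_0,C>0$, depending only on $r$, such that for $F=F_{\sigma,\kappa}$ with $0<\kappa<\kappa_0$, almost surely,*

$$(4.3)\quad \limsup_{k\to\infty}\Big|\frac{\tilde\Sigma}{\sigma^2}-1+\frac{\omega_r^2\kappa^2}3\Big|\le\kappa^3\log^C(1/\kappa),\qquad \limsup_{k\to\infty}\tilde\Sigma<\sigma^2 .$$

*Moreover, every weak limit point of $\tilde H$ is within $\kappa^2\log^C(1/\kappa)$ in total variation of $F_{\sigma,(r+1)\omega_r\kappa}$.*

Remark 3: The bias of the variance is small, since $\omega_2=1/10$ and $\omega_3=1/11$. The distortion of the shape is of first order. For $r=2,3,4$ the Bayes estimate retains only the fractions $(r+1)\omega_r=3/10,\ 4/11,\ 35/78$ of the departure from normality, however many samples are observed.

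# 5 Appendix

### 1. Proof of theorem 2.1:

Under the prior, the ties partition the $n$ indices $(i,j)$ into blocks. A partition with block sizes $n_t$ has probability proportional to $\prod_t a\,(n_t-1)!$, and given $\Psi$ the block values are i.i.d. $N_\Psi$ (Antoniak (1974)). Formula (2.16) of Bunke prints $n_t!$ in place of $(n_t-1)!$.

Regard the index $(i,j)$ as an edge joining group $i$ to the block containing it. If this graph has a cycle, the within-group differences along the cycle sum to zero, so $D$ lies in a proper linear subspace. If it has none, $D$ has a positive density. Outside a Lebesgue null set we may therefore condition on the graph being acyclic.

An acyclic graph whose components contain $l_1,\dots,l_j$ groups has $qk+j$ blocks. To represent it as an ordered forest with labels and permutations, choose

- an order of the components;
- one edge in each component, which fixes the root and its first child;
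- a cyclic order of the edges at each block;
- an order of the $q$ children of each group.

There are $j!\,(q!)^k\prod_i(rl_i)\prod_t(n_t-1)!$ choices. Multiplying by (2.2) gives a quantity proportional to $a^{qk+j}\prod_t(n_t-1)!$, as required. ∎

### 2. Proof of theorem 2.2:

Put $\varrho=r^r/q^q$. Since $t_l\varrho^{-l}$ is of order $l^{-3/2}$, the bounds $at_k/(rk)\le z_k\le\varrho^k\exp(a\sum_lt_l\varrho^{-l})$ give $\log z_k=k\log\varrho+o(k)$.

With $x_\pi=dc/d(rm)$, the chain rule gives

$$(A.1)\quad\begin{aligned}J(\pi,\Psi)&=K(\pi\|c\otimes N_\Psi^{\otimes q})+K(c\|m)+qK(b\|m)\\&=K(\pi\|c\otimes N_\Psi^{\otimes q})+\int\log x_\pi\,dc+q\int\log(1-x_\pi)\,db+\log\varrho .\end{aligned}$$

The functional $J$ is lower semicontinuous, $\mathcal A$ is closed, and $J(F^{\otimes r},I)<\infty$.

For a fixed large $R$, every $\pi\in\mathcal A$ gives probability at least $1/2$ to $\{|u_1-u_0|\le R\}$, while $c\otimes N_\Psi^{\otimes q}$ gives it $O(\|\Psi\|^{-1/2})$. A bound on $J$ therefore bounds $\Psi$. Through $K(b\|N_\Psi)$ it then bounds the second moments of $b$, and hence those of $\pi$. Thus $M$ and $\mathcal M$ are nonempty and compact.

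If $F$ is normal, then $J_*=0$. Every minimizer then has $\pi=N_\Psi^{\otimes r}$, and $\pi\in\mathcal A$ forces $N_\Psi=F$.

Let $L_k$ be the density of $D$ under $Q$.

**Lemma 1:** *Almost surely, $\liminf_k k^{-1}\log[L_k(D)/\prod_ih(D_i)]\ge-J_*$.*

*Proof.* We first show that $J_*$ is also the infimum over nonsingular $\Psi$. Suppose $\Psi$ is singular and $J<\infty$. Then $b$ is carried by a proper subspace. For $r\ge3$ this contradicts $\pi\in\mathcal A$. For $r=2$ it forces $c\perp b$, so $J\ge\log4$ by (A.1).

On the other hand, for $r=2$ take $\Psi=\epsilon I$, and let $u_1\sim N_\Psi$ be independent of $u_1-u_0\sim h$. Then (A.1) gives $J\le\log4+\mathrm{Ent}(h*N_{\epsilon I})-\mathrm{Ent}(h)$. The difference of entropies tends to zero with $\epsilon$, by lower semicontinuity of $K(\cdot\|N_I)$ and convergence of second moments.

By (iii), $h\log h$ is integrable. It therefore suffices to fix $\pi\in\mathcal A$ and a nonsingular $\Psi_0$ with $J(\pi,\Psi_0)<\infty$, and to prove

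$$(A.2)\quad \liminf_k k^{-1}\log L_k(D)\ge\int h\log h-J(\pi,\Psi_0).$$

Keeping only forests with one tree, we have

$$(A.3)\quad L_k(D)\ge\frac a{rk\,z_k\,k!\,(r!)^k}\sum E_\Psi\int\prod_{\text{blocks}}\varphi_\Psi(\xi)\,d\xi_{\rm root}.$$

The sum runs over trees, labellings and permutations. All block values $\xi$ are determined by $D$ and $\xi_{\rm root}$. We shall exhibit sufficiently many terms.

*Step 1: a branching process.* For $0<\delta<1$ put

$$x=(1-\delta)x_\pi,\qquad c^\circ=\frac{qx}{1-x}\,b,\qquad\alpha=c-c^\circ .$$

Since $qb=(1-x_\pi)rm$, we have $c^\circ\le(1-\delta)c$.

A *twig* is a tree with block values whose root has exactly one child. Define a finite measure $\nu$ on twigs as follows. The root value has measure $\alpha$. A group with parent value $u_0$ draws the values of its children from $\pi(\cdot|u_0)$. Each new block of value $v$ has $l$ children with probability $(1-x(v))x(v)^l$.

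Let $T$ map the mean measure of parent values in one generation of groups to that in the next. Then $cT=c^\circ$, so $c=\alpha+cT$ and $cT^g\le(1-\delta)^gc$. Hence $\sum_{g\ge0}\alpha T^g=c$. It follows that $\nu$-almost all twigs are finite, and that the mean measure of their group vectors is $\pi$.

Given the root value, the shape and contrasts of a twig have a density $\lambda$ with respect to counting measure times Lebesgue measure. It is the product of the conditional densities and offspring probabilities just described. Therefore

$$(A.4)\quad\begin{aligned}&\int\log\lambda\,d\nu-q\int\log\varphi_{\Psi_0}\,db\\&\qquad=K(\pi\|c\otimes N_{\Psi_0}^{\otimes q})+q\int\log(1-x)\,db+\int\log x\,dc^\circ .\end{aligned}$$

By dominated convergence and (A.1), the right side tends to $J(\pi,\Psi_0)-\log\varrho$ as $\delta\to0$. The set $\{x_\pi=1\}$ contributes zero to both expressions.

*Step 2: discretization.* Let $\nu'$ be the restriction of $\nu$ to twigs that have at most $s$ groups, values of norm at most $s$, and first coordinates at least $1/s$ apart within each group vector. Let $\pi'\le\pi$ be the corresponding mean measure, of mass $1-\ell$. Then $\ell\to0$ as $s\to\infty$.

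Permutations act on contrasts by linear maps preserving volume. Take the open cubes of an $\epsilon$-grid that lie in the cone where the first coordinates of $u_0,\dots,u_q$ increase. These cubes and their images under permutations are called *cells*, and an orbit of $r!$ cells is a *class*. For small $\epsilon$ the cells cover the contrasts of $\nu'$-almost all twigs.

The *pattern* $\beta$ of a twig consists of its shape, the cells of its contrasts, and the cube of an $\epsilon$-grid in $R^p$ containing its root value. Only finitely many patterns occur.

*Step 3: construction of trees.* Since $h(0)>0$, the differences $X_{i1}-X_{i0}$ are almost surely dense near zero. Using a fixed finite set of samples, we can therefore hang chains of groups from a root of value zero so that each root cube that occurs contains the value of its own terminal block.

At these terminal blocks attach $k\nu'(\beta)+o(k)$ copies of each pattern $\beta$, in any order. Fill each of their groups with an unused sample from the required class, taking the unique permutation that puts it in the required cell. This is possible for a suitable choice of the $o(k)$ terms, because a class $\Gamma$ contains $kh(\Gamma)+o(k)$ samples and $\pi'(\Delta u\in\Gamma)\le h(\Gamma)$. Attach the remaining $k\ell+o(k)$ samples directly to the root, in any order. Different choices give different terms of (A.3).

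*Step 4: counting.* Each of the following bounds is for the lower limit of $k^{-1}$ times a logarithm.

The orders of the patterns are counted by multinomial coefficients. Apply Stirling's formula and then the log-sum inequality, once within each pattern and once over the root cubes. With $|\cdot|$ denoting total mass, their contribution is at least

$$(A.5)\quad -\int\log\lambda\,d\nu'-(1-\ell)pq\log\epsilon+|\nu'|\log(|\nu'|/|\alpha|).$$

Next use $N!/(N-l)!\ge(N/e)^l$ in each class. The number of ways to place the samples, divided by $k!$, contributes at least

$$(A.6)\quad (1-\ell)\log(r!\,\epsilon^{pq})+\int\log h_\epsilon(\Delta u)\,d\pi'+\ell\log\ell,$$

where $h_\epsilon$ is the cell average of $h$. As $\epsilon\to0$ the integral tends to $\int\log h(\Delta u)\,d\pi'$. Indeed, $h$ is continuous, the region is bounded, and classes with small $h_\epsilon$ contribute little because $\pi'(\Delta u\in\Gamma)\le h(\Gamma)$.

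Finally restrict (A.3) to $|\xi_{\rm root}|\le\epsilon$ and $\|\Psi-\Psi_0\|\le\epsilon$. The values in a copy of a pattern are then within $O(s\epsilon)$ of those in any twig with that pattern. So the normal densities contribute at least

$$(A.7)\quad \int\sum_{j\ge1}\log\varphi_{\Psi_0}(u_j)\,d\pi'-C_s\epsilon-\eta(\ell).$$

The term $\eta(\ell)$ accounts for the remaining samples, each of which costs at most a constant times $1+|D_i|^2$. Since $E|D_1|^2<\infty$, we have $\eta(\ell)\to0$ as $\ell\to0$.

Add (A.5)–(A.7) and subtract $\log(\varrho\,r!)$. The terms in $\log\epsilon$ cancel. Letting $\epsilon\to0$, then $s\to\infty$, then $\delta\to0$, along sequences, gives (A.2) by (A.4). ∎

Let $\pi_k$ be the empirical distribution of the group vectors $u^i$, with marginals $c_k,b_k,m_k$. Thus $m_k$ is the empirical distribution of the errors. For $L,R>0$ put

$$G_R(u)=(4L)^{-1}\sum_{j\ge1}|u_j|^2\,1\{|u_j|>R\}.$$

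**Lemma 2:** *Let $L>0$ and $J'<J(\pi,\Psi_0)$. There is a neighbourhood $U$ of $(\pi,\Psi_0)$ such that, for all sufficiently large $R$ and all $y\ge0$,*

$$Q\Big((\pi_k,\Psi)\in U,\ \|\Psi\|\le L,\ \int G_R\,d\pi_k\ge y\Big)\le e^{-k(J'+y)+o(k)} .$$

*Proof.* Let $x$ take values in $[\delta,1-\delta]$, and suppose that

$$(A.8)\quad \int e^{\theta(u_0,\cdot)}\,dN_\Psi^{\otimes q}\le1\quad\text{for all }u_0 .$$

Put $\Theta=\theta+\log x(u_0)+\sum_{j\ge1}\log(1-x(u_j))$. Consider the branching process with offspring probabilities $(1-x)x^l$ and with the subprobability kernel in (A.8). Its finite trees have total mass at most one. The root carries an extra factor $1-x\ge\delta$, so $\sum_\tau E\exp(\sum_{\text{groups of }\tau}\Theta)\le1/\delta$, the expectation being over i.i.d. $N_\Psi$ values. By (2.2),

$$(A.9)\quad E_Q\big[e^{k\int\Theta\,d\pi_k}\mid\Psi\big]\le z_k^{-1}e^{a/\delta}.$$

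Choose a bounded Lipschitz function $\theta_0$ that is nearly optimal in the Donsker–Varadhan formula for $K(\pi\|c\otimes N_{\Psi_0}^{\otimes q})$, or that gives a large value if this entropy is infinite. For small $\eta>0$ put

$$\theta=\theta_0-\log\int e^{\theta_0(u_0,\cdot)}dN_{\Psi_0}^{\otimes q}-\eta .$$

Choose a continuous $x$ that is close in $L^1(m)$ to $x_\pi$ truncated to $[\delta,1-\delta]$, with $\delta$ small. By Jensen's inequality and (A.1) we can achieve $\int\Theta\,d\pi+\log\varrho>J'$. This persists in a weak neighbourhood of $\pi$.

Because of the slack $\eta$, the function $\theta+G_R$ satisfies (A.8) for all $\Psi$ near $\Psi_0$ with $\|\Psi\|\le L$, once $R$ is large. Apply (A.9) to it and use Markov's inequality. ∎

We now pass from $Q$ to the posterior. Let $T_k$ be the event that $k^{-1}\sum|D_i|^2\le E|D_1|^2+1$ and that the empirical distribution of the $D_i$, averaged over permutations, lies in a given weak neighbourhood of $h$. Under $F$, almost surely $T_k$ holds for all large $k$.

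For any $V_k\ge0$, the expectation under $F$ of $1_{T_k}E(V_k|D)L_k(D)/\prod_ih(D_i)$ is at most $E_Q(V_k;T_k)$. Markov's inequality, the Borel–Cantelli lemma and lemma 1 therefore give

$$(A.10)\quad \limsup_k k^{-1}\log E_Q(V_k;T_k)<-J_*\ \Longrightarrow\ E(V_k|D)\to0\ \text{ a.s.}$$

Put $Y=\|\Psi\|+\int|v|^2db_k$. On $T_k$, at least half of the groups have $|u_1-u_0|$ below a fixed constant. Exploring the forest from its roots shows that, given $\Psi$, this has $Q$-probability at most $2^k(C\|\Psi\|^{-1/2})^{k/2}$. For bounded $\Psi$, Chernoff's bound applies to $b_k$, which is the empirical distribution of $qk$ independent normal variables. Hence $Q(Y>L,T_k)$ decays at an arbitrarily fast exponential rate if $L$ is large.

By (ii), $E_QY^2$ is bounded in $k$. The Cauchy–Schwarz inequality and (A.10) allow us to fix $L$ with

$$(A.11)\quad E\big[(1+Y)1\{Y>L\}\mid D\big]\to0\ \text{ a.s.}$$

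On $T_k\cap\{Y\le L\}$ the pair $(\pi_k,\Psi)$ lies in a fixed compact set $\mathcal K$. Let $O$ be an open neighbourhood of $M$. A point of $\mathcal K\setminus O$ with $\pi\in\mathcal A$ has a neighbourhood to which lemma 2 applies with $J'>J_*$. A point with $\pi\notin\mathcal A$ has a neighbourhood that is incompatible with $T_k$, provided the neighbourhood of $h$ is small enough. A finite subcover and (A.10) give

$$\Pr((\pi_k,\Psi)\in O\mid D)\to1 .$$

Covering all of $\mathcal K$ in the same way, with $J'=J_*-y/2$, shows that for each $y>0$ there is an $R$ with $\Pr(\int G_R\,d\pi_k\ge y\mid D)\to0$. The empirical second moments of the contrasts are almost surely uniformly integrable. So, in posterior probability, $m_k$ approaches $\mathcal M$ with uniformly integrable second moments, and $C_{m_k}$ approaches $\{C_m:m\in\mathcal M\}$.

Given the errors and $\Psi$, the distribution $H$ is a Dirichlet process with parameter $aN_\Psi+nm_k$. For $|\psi|\le1$, the variable $\int\psi\,dH$ thus has mean $\int\psi\,dm_k+O(1/n)$ and variance $O(1/n)$. This proves (a) and the assertion about $\tilde H$.

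The conditional mean of $C_H$ is $(a+n)/(a+n+1)$ times the covariance matrix of $(aN_\Psi+nm_k)/(a+n)$. On $T_k$ it is $O(1+Y)$, and on $\mathcal K$ it equals $C_{m_k}+O(1/n)$. With (A.11) this proves the assertion about $\tilde\Sigma$. ∎

### 3. Proof of theorem 3.1:

The set $\mathcal M$ is compact and the map $m\mapsto m*\check m$ is continuous. By theorem 2.2 it therefore suffices to prove the following: if $(\pi,\Psi)\in M$ and $m*\check m$ has density $h$, then $F$ is normal.

Write $(u,v)=(u_0,u_1)$ and $N=N_\Psi$. The matrix $\Psi$ is nonsingular, since otherwise $m*\check m$ would give mass at least $1/4$ to a proper subspace. The first two steps adapt arguments for $I$-projections from Csiszár (1975).

*Step 1: the support of $\pi$.* We claim that $m\otimes N$, restricted to $\{h(v-u)>0\}$, is absolutely continuous with respect to $\pi$. Otherwise there are $\eta>0$ and a set $Z\subset\{h(v-u)\ge\eta\}$ with $\pi(Z)=0<(m\otimes N)(Z)$.

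Put $\mu=\epsilon(m\otimes N)|_Z$. For small $\epsilon$, the symmetrized image of $\mu$ under $v-u$ has density $eh$, with $e$ even and $0\le e\le1$. Then $\pi'=\mu+(1-e(v-u))\pi$ belongs to $\mathcal A$, and $K(\pi'\|m\otimes N)<\infty$.

Let $\pi_t=(1-t)\pi+t\pi'$. By (A.1), for every distribution $m^*$,

$$K(\pi_t\|m^*\otimes N)+K(b_t\|m^*)=J(\pi_t,\Psi)+2K(m_t\|m^*).$$

Take $m^*=(1-t)m+tb'$, where $b'$ is the second marginal of $\pi'$. Using $m^*\ge(1-t)m$ in the first term and convexity in the second, we get

$$J(\pi_t,\Psi)-J(\pi,\Psi)\le K(\pi_t\|m\otimes N)-K(\pi\|m\otimes N)+O(t)\le\pi'(Z)\,t\log t+O(t).$$

This is negative for small $t$, which proves the claim.

Since $h>0$ near zero, the density of $b$ is positive almost everywhere within a fixed distance of the support of $m$. That support contains the support of $b$. Hence both supports are $R^p$, and $b$ is equivalent to Lebesgue measure.

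*Step 2: the form of $\pi$.* Choose a Borel set $B$ of full Lebesgue measure on which $m$ is absolutely continuous. Put $g=dN/db$ on $B$ and $g=0$ elsewhere. By hypothesis $m\otimes m$ is carried by $\{h(v-u)>0\}$. By step 1, the density $\rho=d\pi/d(m\otimes m)$ is therefore almost everywhere positive on $R^p\times B$. It vanishes elsewhere.

Let $\mathcal G$ be the $\sigma$-field generated by the even functions of $v-u$. For bounded $\psi$ with $E_\pi(\psi|\mathcal G)=0$, the distribution $\pi_t=(1+t\psi)\pi$ lies in $\mathcal A$ for small $|t|$. Moreover,

$$J(\pi_t,\Psi)\le K(\pi_t\|m\otimes m)+K(b_t\|N),$$

with equality at $t=0$. The derivative of the right side at zero must vanish, so $\int\psi\log(\rho/g(v))\,d\pi=0$. The logarithm is $\pi$-integrable, and it is therefore $\mathcal G$-measurable. Thus there is an even positive function $W$ with

$$(A.12)\quad \rho(u,v)=W(v-u)\,g(v)\qquad m\otimes m\text{-a.e.}$$

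*Step 3: a conditional variance vanishes.* Let $E$ denote expectation under $m\otimes m$, and put $S=g(u)+g(v)$. By (A.12) and symmetry,

$$\int g(u)\,d\pi=E[Wg(u)g(v)]\le E[Wg(v)^2]=\int g\,db=1 .$$

Since $m=(b+c)/2$, it follows that $ES=\int S\,d\pi<\infty$.

Put $\bar S=E(S|\mathcal G)$. By hypothesis $\pi$ and $m\otimes m$ agree on $\mathcal G$, so $1=E(\rho|\mathcal G)=W\bar S/2$. Hence

$$ES=\int S\,d\pi=\tfrac12E[WS^2]=E[S^2/\bar S]=ES+E[(S-\bar S)^2/\bar S].$$

We conclude that $g(u)+g(v)=\bar S(v-u)$ almost everywhere for $m\otimes m$, and in particular for Lebesgue measure.

Choose $d_l\to0$ such that $g(u)+g(u+d_l)=\bar S(d_l)$ for almost all $u$. Translation is continuous for local convergence in measure, so $2g$ is a limit of constants. Thus $g=1$ Lebesgue-almost everywhere, and $b=N$.

It follows that $\bar S=2$ Lebesgue-almost everywhere. Since $v-u$ has a density under $m\otimes m$, we get $S=2$ almost surely. Hence $m(B)=1$, $W=1$ and $\rho=1$. So $m=b=N$ and $F*\check F$ is normal. By Cramér's decomposition theorem, $F$ is normal. ∎

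### 4. Proof of theorem 4.1:

The variational problem is scale equivariant, so let $\sigma=1$. Fix $(\pi,\Psi)\in M$. We write $\tilde O(\kappa^j)$ for a quantity bounded by $\kappa^j$ times a power of $R=\log(1/\kappa)$. All bounds are uniform over $M$, and the norm of a measure is its total variation.

*Step 1: normalization.* We have $J_*\le J(F^{\otimes r},1)=qK(F\|N_1)=O(\kappa^2)$. By (2.3) and Pinsker's inequality, $\|\pi-N_\Psi^{\otimes r}\|=O(\kappa)$. Comparing the distributions of the contrasts gives $\Psi=1+O(\kappa)$.

Rescale so that $\Psi=1$. The errors then have variance $1+t$ with $t=O(\kappa)$. Optimality in $\Psi$ gives

$$(A.13)\quad \int He_2\,db=0 .$$

From now on $E$ denotes integration against $N_1^{\otimes r}$. Let $P$ be the orthogonal projection on the functions that are symmetric and depend only on contrasts. Conditional expectations are defined everywhere by their Gaussian integrals.

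Let $1+\chi$ be the ratio of $h$ to the contrast density under $N_1$. It is a ratio of normal densities times a polynomial. On $\mathcal E=\{\max_{j,l}|u_j-u_l|\le2R\}$, Taylor's formula gives $\chi=\chi^{(1)}+\chi^{(2)}+\tilde O(\kappa^3)$. Here $\chi^{(j)}$ is a polynomial of mean zero in the range of $P$, homogeneous of degree $j$ in $(t,\kappa)$, and

$$\chi^{(1)}=\frac t2\,Y_2+\frac\kappa{24}\,Y_4,\qquad Y_l=P\sum_jHe_l(u_j).$$

*Step 2: an approximate minimizer.* For a density $1+\zeta$, let $1+\zeta_c$, $1+\zeta_b$ and $1+\zeta_m$ be the densities of the three marginals with respect to $N_1$. Define

$$\mathbf L\zeta=\zeta-\sum_{j\ge0}\zeta_m(u_j)+\sum_{j\ge1}\zeta_b(u_j),\qquad \mathbf Q(\zeta)=\zeta^2-\sum_{j\ge0}\zeta_m(u_j)^2+\sum_{j\ge1}\zeta_b(u_j)^2 .$$

Both $P$ and $\mathbf L$ preserve the finite-dimensional space spanned by the Hermite products of any fixed total degree. For $E\zeta=0$,

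$$E[\zeta\mathbf L\zeta]=E\Big[\zeta-\sum_j\zeta_m(u_j)\Big]^2+qE\zeta_b^2 ,$$

which is positive unless $\zeta=0$. Hence there are unique polynomials $\zeta^{(1)},\zeta^{(2)}$ of mean zero with

$$(A.14)\quad P\zeta^{(j)}=\chi^{(j)},\quad(I-P)\mathbf L\zeta^{(1)}=0,\quad(I-P)\big[\mathbf L\zeta^{(2)}-\tfrac12\mathbf Q(\zeta^{(1)})\big]=0 .$$

They are even, and the coefficients of $\zeta^{(j)}$ are $O(\kappa^j)$. Put $\zeta=\zeta^{(1)}+\zeta^{(2)}$ and $\mathcal B_R=[-R,R]^r$, and set

$$\zeta^\circ=\zeta1_{\mathcal B_{3R}},\qquad\hat\chi=\chi1_{\mathcal E}-E[\chi1_{\mathcal E}],\qquad\hat\zeta=\zeta^\circ+\hat\chi-P\zeta^\circ .$$

Gaussian tails beyond any fixed multiple of $R$ are $O(\kappa^{10})$. So $\hat\zeta=\tilde O(\kappa)$ everywhere, and $\hat\zeta=\zeta+\tilde O(\kappa^3)$ on $\mathcal B_R$. The marginals satisfy the same bounds, the second one on $[-R,R]$. Also $P\hat\zeta=\hat\chi$.

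Let $\hat\pi=(1+\hat\zeta)N_1^{\otimes r}$, a probability measure, and put

$$\Theta=\log(1+\hat\zeta)-\sum_{j\ge0}\log(1+\hat\zeta_m(u_j))+\sum_{j\ge1}\log(1+\hat\zeta_b(u_j)).$$

By (A.14), the function $w=[\mathbf L\zeta-\frac12\mathbf Q(\zeta^{(1)})]1_{\mathcal E}$ is in the range of $P$. Expanding the logarithms gives

$$(A.15)\quad \Theta,\,w=\tilde O(\kappa)\ \text{ everywhere},\qquad\Theta-w=\tilde O(\kappa^3)\ \text{ on }\mathcal B_R .$$

*Step 3: comparison with $\pi$.* Put $\hat x=(1+\hat\zeta_c)/(r+r\hat\zeta_m)$, and let $\mathrm{kl}$ be the relative entropy of Bernoulli distributions. By (A.1), for every distribution $\pi$,

$$J(\pi,1)=\mathcal D(\pi)+\int\Theta\,d\pi,\qquad\mathcal D(\pi)=K\big(\pi\,\|\,c\otimes\hat\pi(\cdot|u_0)\big)+r\int\mathrm{kl}(x_\pi,\hat x)\,dm .$$

The distribution $\pi'=\hat\pi\,(1+\chi)/(1+\hat\chi)$ belongs to $\mathcal A$. It satisfies $\|\pi'-\hat\pi\|=O(\kappa^{10})$ and, by the chain rule, $\mathcal D(\pi')\le rK(\pi'\|\hat\pi)=O(\kappa^{10})$.

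For the minimizer $\pi$ put $\delta^2=\mathcal D(\pi)$. Since $J(\pi,1)\le J(\pi',1)$ and $\int w\,d\pi=\int w\,d\pi'$, (A.15) yields

$$(A.16)\quad \delta^2\le\tilde O(\kappa^3)\|\pi-\hat\pi\|+\tilde O(\kappa)\,\pi(\mathcal B_R^c)+O(\kappa^{10}).$$

Pinsker's inequality, applied to both terms of $\mathcal D$, gives

$$\|\pi-c\otimes\hat\pi(\cdot|u_0)\|=O(\delta),\qquad\|(1-\hat x)c-q\hat xb\|=O(\delta).$$

Both expressions vanish for $\hat\pi$. Moreover $\hat\pi(\cdot|u_0)$ is uniformly within $\tilde O(\kappa)$ of $N_1^{\otimes q}$, and $\hat x=1/r+\tilde O(\kappa)$. Therefore

$$\|b-\hat b\|\le O(\delta)+\tilde O(\kappa)\|c-\hat c\|,\qquad\|c-\hat c\|=O(\delta+\|b-\hat b\|).$$

It follows that $\|\pi-\hat\pi\|=O(\delta)$.

Apply the Donsker–Varadhan inequality for the first term of $\mathcal D$ to the function $\frac14\sum_{j\ge1}u_j^21\{|u_j|>R/2\}$. Its integral under $\pi$ is then at most $\delta^2+O(\kappa^{10})$. Since $|u_0|\le|u_1|+|u_0-u_1|$ and $h$ has Gaussian tails,

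$$\int_{\mathcal B_R^c}(1+|u|^2)\,d\pi=O(\delta^2+\kappa^{10}).$$

Substitution in (A.16) gives $\delta=\tilde O(\kappa^3)$. Hence $\pi$ agrees with $(1+\zeta)N_1^{\otimes r}$ up to $\tilde O(\kappa^3)$, both in total variation and in its first and second moments.

*Step 4: the constants.* Let $\bar u$ be the mean of the $u_j$. The covariance of $u_j-\bar u$ with $u_{j'}$ is $q/r$ if $j=j'$ and $-1/r$ otherwise. For even $l$ this gives

$$E(Y_l|u_j)=qB_l\,He_l(u_j),\qquad B_l=(q^{l-1}+1)/r^l .$$

Define

$$\zeta_{[l]}=\frac1{1+2B_l}\Big[Y_l+B_l\Big((r+1)He_l(u_0)+\sum_{j\ge1}He_l(u_j)\Big)\Big].$$

Its $b$-marginal is $rB_lHe_l/(1+2B_l)$, and its $m$-marginal is $(r+1)B_lHe_l/(1+2B_l)$. Substitution shows that $P\zeta_{[l]}=Y_l$ and $\mathbf L\zeta_{[l]}=Y_l/(1+2B_l)$. Hence

$$\zeta^{(1)}=\frac t2\,\zeta_{[2]}+\frac\kappa{24}\,\zeta_{[4]} .$$

As $B_2=1/r$, equation (A.13) reads $rt/(r+2)+O(\kappa^2)=0$. So $t=O(\kappa^2)$. As $B_4/(1+2B_4)=\omega_r$, we obtain

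$$(A.17)\quad \|m-F_{1,(r+1)\omega_r\kappa}\|=\tilde O(\kappa^2).$$

For the variance we use the test function $V=(\sum_ju_j)^2-r$. Since $PV=0$, (A.14) gives $E[V\mathbf L\zeta]=\frac12E[V\mathbf Q(\zeta^{(1)})]$. By step 3 and (A.13), the left side equals

$$E\Big[\zeta\sum_{j\ne l}u_ju_l\Big]+qE[He_2\,\zeta_b]=\sum_{j\ne l}\int u_ju_l\,d\pi+\tilde O(\kappa^3).$$

On the right side we may replace $\zeta^{(1)}$ by $\kappa\zeta_{[4]}/24$, with error $O(\kappa^3)$. Put $\partial=\sum_j\partial/\partial u_j$. If $\psi$ is a combination of Hermite products of one total degree, integration by parts gives

$$\tfrac12E[V\psi^2]=\tfrac12E[\partial^2(\psi^2)]=E(\partial\psi)^2 .$$

We have $\partial Y_4=0$ and $E(He_4')^2=96$. Up to $O(\kappa^3)$, the right side is therefore

$$96\Big(\frac{\kappa\omega_r}{24}\Big)^2\big[(r+1)^2+q-r(r+1)^2+qr^2\big]=-\frac{rq\,\omega_r^2\kappa^2}3 .$$

Since $\pi\in\mathcal A$, we have $\sum_{j\ne l}\int(u_j-u_l)^2d\pi=2rq(1+t)$. Since $\zeta$ is even, the mean of $m$ is $\tilde O(\kappa^3)$. Consequently

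$$(A.18)\quad \frac{C_m}{1+t}=1+\frac1{rq(1+t)}\sum_{j\ne l}\int u_ju_l\,d\pi+\tilde O(\kappa^6)=1-\frac{\omega_r^2\kappa^2}3+\tilde O(\kappa^3).$$

Undoing the rescaling leaves the ratio in (A.18) unchanged and alters (A.17) by $O(\kappa^2)$. Both bounds hold uniformly on $\mathcal M$ and pass to closed convex hulls. Theorem 2.2(b) completes the proof. ∎
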